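# Anonymous Prices Balance Unknown Monotone Games for Almost All Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ players who share $K$ resources and learn by noisy projected gradient ascent. A manager sees only the total load on each resource and posts one price per resource, the same for all players. The goal is a Nash equilibrium (NE) that meets target loads. The known guarantees for this problem assume a strongly monotone game. We show that plain monotonicity suffices when the players learn at generic speeds.

Let player $n$ use the step size $d_nt^{-a}$, where $\frac12<a<1$. Take any monotone game with Lipschitz gradients, compact convex action sets and strictly feasible targets. For almost every $(d_1,\dots,d_N)$, a memoryless nonnegative price drives the last iterate to the set of balanced NE with probability 1. Outside a set of rates of measure $O(\varepsilon)$, accuracy $\varepsilon$ is reached with probability $1-O(\varepsilon)$ after $O(\varepsilon^{-O(NK)})$ turns.

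We prove two converses for $N\ge3$. For any given rates, including equal ones, some monotone game with noisy gradients defeats every manager. Moreover, a manager with capped prices needs order $\varepsilon^{-\lfloor (N-1)/2\rfloor}$ turns in the worst case, even if it knows the game.

## 1. Introduction

The operator of a power grid or a wireless network rarely knows what its users want. It can measure total consumption and announce prices. Bistritz & Bambos (2021) showed that these two abilities are enough to balance the loads, provided that the users run gradient ascent in a strongly monotone game.

Strong monotonicity means that the players converge by themselves under any fixed price, so the manager only has to move their limit. Many interactions are merely monotone. Examples are zero-sum competition, zero-sum network games and linear rewards. In such games, gradient play can circle an equilibrium forever, and the manager must also stop the circling. This looks hopeless, because the manager measures $K$ of the $NK$ coordinates and pushes all players in the same direction. If the players pass load around among themselves at a constant total, the manager sees nothing.

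For any fixed learning rates, this obstacle is real (Theorem 3). Our main result is that, in each game, it occurs only for a null set of rates (Theorem 1). A persistent oscillation that keeps all loads constant requires an exact relation among the players' speeds. For almost all speeds, every oscillation shows up in the loads, and a small congestion charge damps it. The game is arbitrary, the loads are unweighted sums, and the manager never learns the speeds. Only $N$ scalars are generic. They can simply be the frequencies with which the players update.

We also determine how well an oscillation can hide. For a fixed number of resources and capped prices, the exponent of $1/\varepsilon$ in our convergence time, which is linear in $N$, is optimal up to a constant factor (Theorem 4). For a fixed game with affine gradients and polytope action sets, the asymptotic exponent does not depend on $N$ or $K$ (Theorem 2).

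### 1.1 Related Work

Our model is that of Bistritz & Bambos (2021). Chandak et al. (2024) extended it to linear equality constraints and proved a mean square violation of nearly $O(t^{-1/4})$. Both papers assume strong monotonicity. Without a manager, last-iterate bounds for stochastic gradient play are known in cocoercive games (Chandak et al., 2026), a class that excludes pure rotation. In zero-sum games, the continuous-time dynamics can be recurrent (Mertikopoulos et al., 2018).

Convergence in all monotone games can be obtained by changing the players' algorithm, for example through regularization (Kannan & Shanbhag, 2012) or optimism and anchoring (Cai & Zheng, 2023). Implementing these corrections through prices would require observing and charging each player separately. Individual payments are also the tool of Zhang et al. (2025). Charging an increasing function of the current load is classical (Kelly et al., 1998), and we claim no novelty for the form of our price.

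Two works are closest to our analysis. Holding & Lestas (2017) showed that the limit trajectories of projected saddle point dynamics for a $C^2$ concave-convex function solve a linear equation. For general contraction semigroups, see Dafermos & Slemrod (1973). Our Lemma 2 is a finite-time counterpart for Lipschitz monotone games, in which one linear model serves all learning rates. Wang & Chizat (2023) showed that partial curvature gives local convergence in min-max games whose interaction matrix is in general position. Our result is global, and neither the game nor the damped directions are in general position.

We use the observability test of Hautus (1969). The idea that parameter differences let one input control many systems comes from ensemble control (Li & Khaneja, 2009). One step of Lemma 3 is an eigenvalue counting bound in the spirit of Wegner (1981). Lemma 5 is a quantitative form of the usual ODE method of stochastic approximation.

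### 1.2 Outline and Notation

Section 2 defines the model, and Section 3 states the results. Section 4 divides the main proof into five lemmas, and Section 5 concludes. All proofs follow in Sections 6–14.

We write $\|\cdot\|$ for the Euclidean or operator norm, $[\cdot]^+$ for the coordinatewise positive part, and $v^\dagger$ for the conjugate transpose. The projection onto a convex set $\mathcal X$ is $\Pi_{\mathcal X}$, and its normal cone is $N_{\mathcal X}$.

## 2. Problem Formulation

Player $n$ chooses $x_n$ from a compact convex set $\mathcal X_n\subset\mathbb R_+^K$. Let $\mathcal X=\prod_n\mathcal X_n$, with $\|x\|\le R$ on $\mathcal X$. The load vector is $Ax=\sum_nx_n$. At prices $\alpha\in\mathbb R_+^K$, the utility of player $n$ is $r_n(x)-\langle\alpha,x_n\rangle$. Let $F=(F_1,\dots,F_N)$, where $F_n=\nabla_{x_n}r_n$.

**Definition 1 (Game).** The game is *monotone* if
$$\langle F(x)-F(y),x-y\rangle\le0\qquad\text{for all }x,y\in\mathcal X.$$
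Throughout, the game is monotone, $F$ is $L$-Lipschitz and $\|F\|\le L$. The target loads $l^*$ are strictly feasible: $Ax^\circ\le l^*-\nu\mathbf 1$ for some $x^\circ\in\mathcal X$ and $\nu>0$.

Strict feasibility holds if $0\in\mathcal X$ and all targets are positive.

**Definition 2 (Balanced NE).** The error of $(x,\alpha)\in\mathcal X\times\mathbb R_+^K$ is
$$\operatorname{err}(x,\alpha)=\max_{y\in\mathcal X}\langle F(x)-A^\top\alpha,y-x\rangle+\big\|[Ax-l^*]^+\big\|+\big\langle\alpha,[l^*-Ax]^+\big\rangle .$$
Its zero set is $\mathcal N_{\rm opt}$.

Monotonicity makes each reward concave in its player's action. Hence the first term bounds the sum of the players' gains from unilateral deviations. A pair lies in $\mathcal N_{\rm opt}$ exactly when $x$ is a NE at prices $\alpha$, no target is exceeded, and every resource below its target is free.

**Definition 3 (Players).** Fix $\rho>1$ and $a\in(\frac12,1)$, and let $\eta_t=t^{-a}$. The *learning rates* are a vector $d\in[1/\rho,\rho]^N$. At turn $t\ge1$,
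$$x_{n,t+1}=\Pi_{\mathcal X_n}\Big(x_{n,t}+d_n\eta_t\big(F_n(x_t)-\alpha_t+\xi_{n,t}\big)\Big).\tag{1}$$
Here $(x_t,\alpha_t)$ is adapted to a filtration $\mathcal F_t$, the noise $\xi_t$ is $\mathcal F_{t+1}$-measurable, and for some $\sigma,\kappa>0$,
$$\|\mathbb E\{\xi_t\mid\mathcal F_t\}\|\le\sigma t^{-\kappa},\qquad \mathbb E\{\|\xi_t\|^2\mid\mathcal F_t\}\le\sigma^2(1+\|\alpha_t\|^2).$$

This model includes asynchronous play with a common step size $\eta_t$. Suppose that player $n$ has a gradient estimate $g_{n,t}$ with these error bounds, and updates only when an independent Bernoulli variable $\chi_{n,t}$ of mean $d_n\le 1$ equals 1. Then (1) holds, with a larger $\sigma$, for
$$\xi_{n,t}=\frac{\chi_{n,t}}{d_n}(g_{n,t}-\alpha_t)-(F_n(x_t)-\alpha_t).$$

## 3. Load Balancing Algorithm

**Algorithm 1.** The inputs are the targets $l^*$ and integer gains $\gamma_t$. At each turn $t$:

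1. The manager observes $Ax_t$.
2. The manager broadcasts
$$\alpha_t=\gamma_t\,[Ax_t-l^*]^++\frac{1}{\gamma_t}Ax_t .$$
3. The players update according to (1).

The first term enforces the targets. The second is a vanishing congestion charge that provides damping. Each price is nonnegative and depends only on the load of its own resource.

Let $\beta=\min\{1-a,\,2a-1,\,\kappa\}$, and let $\gamma_0\ge1$ be an integer. We call the gains *$p$-slow* if
$$\gamma_t=\gamma_0+\lfloor\log_2t\rfloor\qquad\text{or}\qquad\gamma_t=\gamma_0+\lfloor t^b\rfloor\ \text{ with }\ 0<b\le\frac{\beta}{2p}.$$
The logarithmic choice requires no information about the players, not even their number.

### 3.1 Performance Guarantees

**Theorem 1.** *Assume Definitions 1 and 3. Run Algorithm 1 with $p$-slow gains, where $p=16K(N+2)+20$.*

1. *For almost every $d$, from every initial profile and with probability 1,*
$$\operatorname{err}(x_t,\alpha_t)=O(1/\gamma_t)\qquad\text{and}\qquad\operatorname{dist}\big((x_t,\alpha_t),\mathcal N_{\rm opt}\big)\to0 .$$
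2. *There is a constant $C$, depending only on $N,K,L,R,l^*,\nu,\rho,\sigma,a,\kappa$ and the gains, with the following property. For each $t$ there is a set $\mathcal B_t$ of Lebesgue measure at most $C/\gamma_t$ such that, for $d\notin\mathcal B_t$,*
$$\mathbb P\big\{\operatorname{err}(x_s,\alpha_s)\le C/\gamma_s\text{ and }\|\alpha_s\|\le C\text{ for all }s\ge t\big\}\ge1-C/\gamma_t .$$

*The exceptional sets do not depend on the initial profile or the noise.*

With $b=\beta/(2p)$, the error stays below $\varepsilon$ after $O(\varepsilon^{-2p/\beta})$ turns, with exceptional measure and failure probability $O(\varepsilon)$.

If the targets exceed all possible loads, then $\alpha_t=Ax_t/\gamma_t\to0$. In that case, a vanishing anonymous charge makes ordinary gradient play converge to the NE set of the original game, for almost all rates.

The next theorem covers zero-sum matrix and polymatrix games, among others.

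**Theorem 2.** *Suppose also that $F$ is affine and every $\mathcal X_n$ is a polytope. Then part 1 of Theorem 1 holds with $p=36$, for all $N$ and $K$. The constant in $O(1/\gamma_t)$ may depend on the game and on $d$.*

### 3.2 Limits of Anonymous Pricing

In the next two results, a *manager* is any adapted price sequence. It may know the game and the rates, and it may observe every individual action.

**Theorem 3.** *Let $N\ge3$, and fix any $d$, for example $d=(1,\dots,1)$. There is an affine monotone game with $\mathcal N_{\rm opt}=\{(x^*,0)\}$ such that, under independent standard Gaussian noise, every manager has $\mathbb P\{x_t\to x^*\}=0$. This holds even if prices can be negative and unbounded.*

Hence the words "almost every" cannot be removed from Theorem 1. With a common step size, no algorithm extends the convergence guarantee of Bistritz & Bambos (2021) to all monotone games.

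**Theorem 4.** *Let $N\ge3$ and $m=\lfloor(N-1)/2\rfloor$, and fix a price cap $\bar\alpha>0$. There are action sets, targets and constants $L,c>0$ such that, for every sufficiently small $\varepsilon$, some affine monotone game with these parameters has the following property. From a fixed initial profile and without noise, for every $d\in[1/\rho,\rho]^N$ and every manager with prices in $[0,\bar\alpha]^K$,*
$$\operatorname{err}(x_t,\alpha_t)>\varepsilon\qquad\text{for all }t\le c\,\varepsilon^{-m}.$$

The targets in Theorem 4 exceed all possible loads. Therefore, on every game with these action sets and targets, Algorithm 1 respects the cap once $\gamma_0$ is large enough. For fixed $K$, $a$ and $\kappa$, its exponent $2p/\beta$ is thus optimal up to a constant factor among capped managers.

## 4. Convergence Analysis

We write $f\lesssim g$ or $f=O(g)$ for bounds whose constants depend only on the parameters listed in Theorem 1. In particular, they do not depend on $d$ or on the current gain.

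Let $\theta_n=1/d_n$, $\Theta=\operatorname{diag}(\theta_nI_K)$ and $\|x\|_\Theta^2=\langle x,\Theta x\rangle$. The map $d\mapsto\theta$ is a bi-Lipschitz bijection of $[1/\rho,\rho]^N$, so we may measure exceptional sets in either variable.

For an integer gain $\gamma\ge1$, define
$$\alpha_\gamma(x)=\gamma[Ax-l^*]^++Ax/\gamma,\qquad G_\gamma(x)=A^\top\alpha_\gamma(x)-F(x).$$
On $\mathcal X$, both maps have norm and Lipschitz constant $O(\gamma)$. Furthermore,
$$\langle G_\gamma(x)-G_\gamma(y),x-y\rangle\ge\|A(x-y)\|^2/\gamma.\tag{2}$$
Define the residual
$$\operatorname{res}_\gamma(x)=\min\big\{\|\Theta^{-1}w\|_\Theta:\ w\in G_\gamma(x)+N_{\mathcal X}(x)\big\}\lesssim\gamma .$$

**Lemma 1.** *If $\operatorname{res}_\gamma(x)\lesssim1/\gamma$, then*
$$\|\alpha_\gamma(x)\|\lesssim1,\qquad\operatorname{err}(x,\alpha_\gamma(x))\lesssim1/\gamma,\qquad\operatorname{res}_{\gamma+1}(x)\lesssim1/\gamma .$$

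Next we describe all long-lived motion, without reference to the rates. An *$\epsilon$-regret pair* is a bounded random pair $(x,w)$ such that $x\in\mathcal X$ and $w\in G_\gamma(x)+N_{\mathcal X}(x)$ almost surely, and
$$\mathbb E\langle w,x-y\rangle\le\epsilon\qquad\text{for all }y\in\mathcal X .$$
A *product subspace* is $U=U_1\times\dots\times U_N$, where each $U_n$ is a subspace of $\mathbb R^K$. Its orthogonal projection $P$ commutes with $\Theta$. A linear map $H:U\to U$ is *accretive* if $\langle Hu,u\rangle\ge0$ for all $u\in U$.

**Lemma 2.** *For every $\gamma$ and $\epsilon\in(0,1]$, there are $\bar x\in\mathcal X$, a product subspace $U$, an accretive $H:U\to U$ and $c\in U$, with $\|H\|,\|c\|\lesssim\gamma$, such that every $\epsilon$-regret pair satisfies*
$$\mathbb E\|x-\bar x-z\|\lesssim\sqrt\epsilon,\qquad\mathbb E\|Pw+Hz-c\|\lesssim\gamma\sqrt\epsilon,\qquad\mathbb E\|Az\|^2\lesssim\gamma\sqrt\epsilon,\tag{3}$$
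*where $z=P(x-\bar x)$. None of $\bar x,U,H,c$ depends on $d$.*

Since this linear model is fixed before the rates are chosen, we can ask which rates hide one of its oscillations. The next lemma shows that few do.

**Lemma 3.** *Let $H$ be accretive on a product subspace $U$, with $\|H\|\lesssim\gamma$. Let $1\le\Omega\lesssim\gamma$ and $\tau=\gamma^{-4K(N+2)}$. Outside a set of $\theta$ of measure $O(\gamma^{-2})$,*
$$\|(i\omega\Theta-H)v\|+\|Av\|\ge\tau\|v\|\tag{4}$$
*for all real $\omega$ with $\gamma^{-3}\le|\omega|\le\Omega$ and all $v\in U+iU$.*

We apply these lemmas to the flow
$$-\Theta\dot y\in G_\gamma(y)+N_{\mathcal X}(y).\tag{5}$$
A continuous monotone map on a closed convex set, plus the normal cone of that set, is maximal monotone (Rockafellar, 1970). We can therefore apply Theorem 3.1 of Brézis (1973) in the inner product defined by $\Theta$. It gives the following facts:

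- Each $y(0)\in\mathcal X$ determines a unique Lipschitz solution of (5), which depends continuously on $y(0)$.
- For almost every $s$, $\|\dot y(s)\|_\Theta=\operatorname{res}_\gamma(y(s))$.
- The function $s\mapsto\operatorname{res}_\gamma(y(s))$ is nonincreasing.

**Lemma 4.** *Let $p=16K(N+2)+20$. For each $\gamma$, there is a set $\mathcal B(\gamma)$ of rates, of measure $O(\gamma^{-2})$, outside which every solution of (5) satisfies $\operatorname{res}_\gamma(y(s))\lesssim1/\gamma$ for all $s\ge\gamma^p$.*

It remains to compare the players with the flow. Let the gains be $p$-slow. *Epoch $j$* consists of the turns with $\gamma_t=j$, and $t_j$ is its first turn. Then $t_j^\beta\gtrsim j^{2p}$. The sum of $\eta_t$ over epoch $j$ is of order $j^{(1-a)/b-1}\ge j^{2p-1}$ for polynomial gains, and is exponential in $j$ for logarithmic gains. Hence, for all $j$ above a constant, we can split epoch $j$ into consecutive *blocks* whose step sizes sum to a number in $[j^p,3j^p]$.

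Let $I$ be a block and $I'$ the next block. The *comparison path* of $I$ starts at the players' profile at the first turn of $I$. For each $t\in I\cup I'$, it follows (5) with gain $\gamma_t$ for a time $\eta_t$, moving from $y_t$ to $y_{t+1}$.

**Lemma 5.** *Let the gains be $p$-slow with $p\ge36$. For every $d$, with probability $1-O(j^{-2})$, the comparison paths of all blocks $I$ in epoch $j$ satisfy*
$$\max_{t\in I\cup I'}\|x_t-y_t\|\lesssim j^{-2}.$$

## 5. Conclusions

Load balancing with anonymous prices does not require the players to converge on their own. In a monotone game, almost any choice of learning speeds exposes all persistent oscillations to the manager. The worst-case time is polynomial in the inverse accuracy. Under a price cap, its degree must grow linearly with the number of players.

We prove convergence to the set $\mathcal N_{\rm opt}$, and do not claim convergence to a single point when that set is larger. We have not optimized the numerical constants in the exponents. The optimal dependence on $K$ remains open, as does the question of whether uncapped prices can be much faster in the worst case.

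## 6. Proof of Lemma 1

Let $w$ attain the residual, and write $\alpha=\alpha_\gamma(x)$. For every $y\in\mathcal X$,
$$\langle G_\gamma(x),x-y\rangle\le\langle w,x-y\rangle\lesssim1/\gamma .\tag{6}$$
This bounds the first term of the error. A resource $k$ below its target has price $(Ax)_k/\gamma$, so the third term is $O(1/\gamma)$.

Taking $y=x^\circ$ in (6) and using $\|F\|\le L$ gives
$$1\gtrsim\langle\alpha,Ax-Ax^\circ\rangle\ge\nu\|\alpha\|_1-\langle\alpha,[l^*-Ax]^+\rangle .$$
Thus $\|\alpha\|\lesssim1$. Since loads are nonnegative, $\|[Ax-l^*]^+\|\le\|\alpha\|/\gamma\lesssim1/\gamma$, which bounds the second term. Finally,
$$\|\alpha_{\gamma+1}(x)-\alpha_\gamma(x)\|\le\|[Ax-l^*]^+\|+\|Ax\|/\gamma\lesssim1/\gamma,$$
which gives the bound on $\operatorname{res}_{\gamma+1}(x)$. ∎

## 7. Proof of Lemma 2

Write $G=G_\gamma$ and $r=\sqrt\epsilon$. We use the theorem of John (1948). A compact convex set of dimension $k$ contains an ellipsoid whose dilation by $k$ about its center contains the set. For a symmetric set, the ellipsoid has the same center and the factor is $\sqrt k$.

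**A common mean.** Let $\mathcal M$ be the set of means $\mathbb Ex$ of $\epsilon$-regret pairs. It is nonempty, because the variational inequality $0\in G(x)+N_{\mathcal X}(x)$ has a solution. It is convex, because a mixture of $\epsilon$-regret pairs is again such a pair.

Let $\bar x$ be the center of a John ellipsoid of the closure of $\mathcal M$. For any $\mu\in\mathcal M$, the point $\bar x-(\mu-\bar x)/(2NK)$ lies in the relative interior of that closure, and hence in $\mathcal M$. So every $\epsilon$-regret pair appears, with weight $1/(2NK+1)$, in a mixture that is an $\epsilon$-regret pair of mean $\bar x$. The integrands in (3) are nonnegative. It therefore suffices to prove (3) when $\mathbb Ex=\bar x$, which we now assume.

**The subspace.** The set $W_n=(\mathcal X_n-\bar x_n)\cap(\bar x_n-\mathcal X_n)$ is symmetric. Take an orthonormal basis of $\mathbb R^K$ along the axes of its John ellipsoid, allowing semi-axes of length zero. Let $U_n$ be spanned by the axes whose semi-axis has length at least $\sqrt K r$. In these coordinates, the cube $\mathcal C=[-r,r]^{\dim U}\subset U$ satisfies $\bar x+\mathcal C\subset\mathcal X$.

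Let $e$ be one of the remaining axes of player $n$. Then $\langle e,\cdot\rangle\le Kr$ on $W_n$. Put $f=\operatorname{sign}\langle e,x_n-\bar x_n\rangle$ and $g=(f-\mathbb Ef)/2$. Both $1+g$ and $1-g$ are probability densities, so
$$\bar x_n\pm\mathbb E\{g(x_n-\bar x_n)\}=\mathbb E\{(1\pm g)x_n\}\in\mathcal X_n .$$
Hence $\mathbb E\{g(x_n-\bar x_n)\}\in W_n$, and
$$\tfrac12\mathbb E|\langle e,x_n-\bar x_n\rangle|=\big\langle e,\mathbb E\{g(x_n-\bar x_n)\}\big\rangle\le Kr .$$
Summing over these axes proves the first bound in (3).

**The linear map.** The second bound is trivial if $U=\{0\}$. Otherwise, for $u\in\mathcal C$, define
$$\phi(u)=\langle w-G(\bar x+u),\,x-\bar x-u\rangle .$$
Monotonicity gives $\phi(u)\ge0$. The regret bound and $\mathbb Ex=\bar x$ give $\mathbb E\phi(u)\le\epsilon+\langle G(\bar x+u),u\rangle$. Consequently,
$$\mathbb E\phi(u)\le\mathbb E\{\phi(u)+\phi(-u)\}\le2\epsilon+\langle G(\bar x+u)-G(\bar x-u),u\rangle\lesssim\gamma\epsilon .\tag{7}$$

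The function $\phi$ is Lipschitz. The average over $\mathcal C$ of one of its partial derivatives equals the difference of its averages on two opposite faces, divided by $2r$. By (7) and $\phi\ge0$,
$$\mathbb E\big\|\operatorname{avg}_{\mathcal C}\nabla\phi\big\|\lesssim\gamma\epsilon/r=\gamma\sqrt\epsilon .\tag{8}$$

Let $J(u):U\to\mathbb R^{NK}$ be the derivative of $u\mapsto G(\bar x+u)$, which exists almost everywhere in $\mathcal C$. Let $\bar J$ be its average. Differentiating $\phi$ gives
$$\operatorname{avg}_{\mathcal C}\nabla\phi=-Pw-\bar J^\top(x-\bar x)+c,\qquad c=\operatorname{avg}_{\mathcal C}\big(PG(\bar x+u)+J(u)^\top u\big).$$
Let $H$ be the restriction of $\bar J^\top$ to $U$. It is accretive because $G$ is monotone, and $\|\bar J\|,\|c\|\lesssim\gamma$. The second bound in (3) now follows from (8) and the first bound.

**The loads.** By (2),
$$\mathbb E\|A(x-\bar x)\|^2\le\gamma\,\mathbb E\langle w-G(\bar x),x-\bar x\rangle\le\gamma\epsilon .$$
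Since $x-\bar x-z$ is bounded, the first bound in (3) also gives $\mathbb E\|x-\bar x-z\|^2\lesssim\sqrt\epsilon$. Together these prove the third bound. ∎

## 8. Proof of Lemma 3

We may assume that $\gamma$ exceeds a large constant. By conjugation, it suffices to consider $\omega>0$. Take a $\tau$-net of $[\gamma^{-3},\Omega]$ with $O(\gamma/\tau)$ points. If (4) fails, there are a net point $\omega$, a player $n$ and a unit vector $v\in U+iU$ with
$$\|(i\omega\Theta-H)v\|+\|Av\|\le(1+\rho)\tau,\qquad\|v_n\|^2\ge1/N .\tag{9}$$
Fix $\omega$ and $n$, and let $E$ be the compact set of $\theta$ for which such a $v$ exists. We show that membership in $E$ imposes two conditions, one on the other players' parameters $\theta_{-n}$ and one on $\theta_n$.

**The condition on $\theta_{-n}$.** Since $\sum_kv_k=O(\tau)$ and $\|v_n\|^2\ge1/N$, we have $\|v_{-n}\|\gtrsim1$. In particular, $E$ is empty if $U_{-n}=\prod_{k\ne n}U_k$ is zero.

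Let $P_n$ be the projection onto $U_n$. Extend each $u\in U_{-n}$ to $\tilde u\in U$ by setting $\tilde u_n=-P_n\sum_{k\ne n}u_k$, and define $H_nu=(H\tilde u)_{-n}$. The map $H_n$ does not depend on $\theta$, and $\|H_n\|\lesssim\gamma$. The extension of $v_{-n}$ differs from $v$ only in block $n$, by $P_nAv=O(\tau)$. Therefore
$$\|(i\omega\Theta_{-n}-H_n)v_{-n}\|\lesssim\gamma\tau .$$
Since $\omega\ge\gamma^{-3}$, the matrix $\Theta_{-n}+iH_n/\omega$ has norm $O(\gamma^4)$ and a singular value of size $O(\gamma^4\tau)$. Its determinant $q(\theta_{-n})$ thus satisfies
$$|q(\theta_{-n})|\lesssim\tau\gamma^{4K(N-1)}=\gamma^{-12K}.\tag{10}$$

We claim that
$$\int_{[1/\rho,\rho]^{N-1}}|q|^{-1/(2K)}\,d\theta_{-n}\lesssim1 .\tag{11}$$
As a polynomial in $\theta_k$, the determinant has degree $\ell=\dim U_k\le K$. Its leading coefficient is the determinant of the same matrix with block $k$ deleted. For any complex roots $\lambda_1,\dots,\lambda_\ell$, Hölder's inequality and $\ell/(2K)\le\frac12$ give
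$$\int_{1/\rho}^{\rho}\prod_{j=1}^{\ell}|\theta_k-\lambda_j|^{-1/(2K)}\,d\theta_k\lesssim1,$$
uniformly in the roots. So integrating over $\theta_k$ deletes block $k$ at the cost of a constant factor. Repeating this leaves the empty determinant, which equals 1. This proves (11).

By Markov's inequality, the set of $\theta_{-n}$ that satisfy (10) has measure $O(\gamma^{-6})$.

**The condition on $\theta_n$.** Fix $\theta_{-n}$. Suppose that $\theta_n$ and $\theta_n'$ both give points of $E$, with vectors $v$ and $v'$ in (9). The matrix $S=H+H^\top$ is positive semidefinite. By (9),
$$v^\dagger Sv=2\operatorname{Re}(v^\dagger Hv)=O(\tau),$$
and the same holds for $v'$. Cauchy–Schwarz for $S$ then gives $v'^\dagger Sv=O(\tau)$. On the other hand,
$$v'^\dagger Sv=v'^\dagger Hv+(Hv')^\dagger v=i\omega(\theta_n-\theta_n')\,v_n'^\dagger v_n+O(\tau).$$
It follows that $|\theta_n-\theta_n'|\,|v_n'^\dagger v_n|\lesssim\gamma^3\tau$.

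Suppose that $K+1$ such values were pairwise more than $C_1\gamma^3\tau$ apart, for a large constant $C_1$. The Gram matrix of the corresponding vectors $v_n$ would have diagonal entries at least $1/N$ and off-diagonal entries of modulus less than $1/(KN)$. It would be nonsingular, which is impossible for $K+1$ vectors in $\mathbb C^K$. Hence the possible values of $\theta_n$ lie in $K$ intervals of length $O(\gamma^3\tau)$.

By Fubini's theorem, $E$ has measure $O(\gamma^{-6}\cdot\gamma^3\tau)$. Summing over the players and the $O(\gamma/\tau)$ net points gives $O(\gamma^{-2})$. ∎

## 9. Proof of Lemma 4

The claim is trivial for bounded $\gamma$, so let $\gamma$ be large. With $\tau$ as in Lemma 3, put
$$T=\gamma^{20}\tau^{-4}=\gamma^p,\qquad\epsilon=2\rho R^2/T .$$
Take $\bar x,U,H,c$ from Lemma 2. Let $\mathcal B(\gamma)$ be the exceptional set of Lemma 3 for $\Omega=1+2\rho\|H\|$. Fix rates outside this set.

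Let $y$ solve (5), and put $w=-\Theta\dot y$, so that $\|w\|\lesssim\gamma$. In this proof, $\operatorname{avg}$ denotes the average over $[0,T]$. For every $u\in\mathcal X$,
$$\operatorname{avg}\langle w,y-u\rangle=\frac{\|y(0)-u\|_\Theta^2-\|y(T)-u\|_\Theta^2}{2T}\le\epsilon .$$
Thus $(y,w)$, evaluated at a uniformly random time, is an $\epsilon$-regret pair. Set $z=P(y-\bar x)$ and $\psi=Pw+Hz-c$. Since $\|\psi\|\lesssim\gamma$, (3) gives
$$\Theta\dot z=Hz-c-\psi,\qquad\operatorname{avg}\big(\|\psi\|^2+\|Az\|^2\big)\lesssim\gamma^2T^{-1/2}.\tag{12}$$

For $\omega\in(2\pi/T)\mathbb Z$, let $\hat z(\omega)=\operatorname{avg}(z(s)e^{-i\omega s})$, and define $\hat\psi$ similarly. For $\omega\ne0$, integrating (12) by parts gives
$$\|(i\omega\Theta-H)\hat z(\omega)\|\le\|\hat\psi(\omega)\|+O(1/T).$$
For the $O(\gamma T)$ frequencies with $\gamma^{-3}\le|\omega|\le\Omega$, we use (4). For $|\omega|>\Omega$, we use
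$$\|(i\omega\Theta-H)v\|\ge\frac{|\omega|}{2\rho}\|v\|\qquad\text{and}\qquad\sum_{|\omega|>\Omega}(T\omega)^{-2}\lesssim\frac1T .$$
Parseval's identity and (12) now yield
$$\sum_{|\omega|\ge\gamma^{-3}}\|\hat z(\omega)\|^2\lesssim\tau^{-2}\big(\gamma^2T^{-1/2}+\gamma/T\big)\lesssim\gamma^{-8}.\tag{13}$$

Write $y=\bar x+f+g$, where $f(s)=\sum_{|\omega|<\gamma^{-3}}\hat z(\omega)e^{i\omega s}$. Then
$$\operatorname{avg}\|\dot f\|\lesssim\gamma^{-3},\qquad\operatorname{avg}\|g\|\lesssim\gamma^{-4},\qquad\sup\|g\|\lesssim\sqrt T .\tag{14}$$
The first bound follows from Parseval's identity. The second follows from (13) and the first bound in (3). The third follows from Cauchy–Schwarz, since $f$ has $O(T)$ terms.

For almost every $s$, the normal vector $w(s)-G_\gamma(y(s))$ is orthogonal to $\dot y(s)$. Indeed, its inner product with $y(s')$ is maximized at $s'=s$. Therefore
$$\begin{aligned}\operatorname{res}_\gamma(y(T))^2&\overset{(a)}{\le}\operatorname{avg}\|\dot y\|_\Theta^2=-\operatorname{avg}\langle G_\gamma(y),\dot f+\dot g\rangle\\&\overset{(b)}{=}-\operatorname{avg}\langle G_\gamma(y),\dot f\rangle+\operatorname{avg}\Big\langle\frac{d}{ds}G_\gamma(y),g\Big\rangle-\frac1T\Big[\langle G_\gamma(y),g\rangle\Big]_0^T\\&\overset{(c)}{\lesssim}\gamma\cdot\gamma^{-3}+\gamma^2\cdot\gamma^{-4}+\gamma T^{-1/2}\lesssim\gamma^{-2}.\end{aligned}$$
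Here (a) holds because the residual is nonincreasing, and (b) is integration by parts. Step (c) uses (14) and the fact that $G_\gamma(y(s))$ is $O(\gamma^2)$-Lipschitz in $s$. ∎

## 10. Proof of Lemma 5

Fix a block $I$ of epoch $j$ and a turn $t\in I\cup I'$. Write $G=G_{\gamma_t}$, where $\gamma_t\in\{j,j+1\}$. Since $\mathcal X$ is a product set, its projection is nonexpansive in $\|\cdot\|_\Theta$. Hence
$$\|x_{t+1}-y_{t+1}\|_\Theta^2\le\|x_t-y_{t+1}\|_\Theta^2-2\eta_t\langle G(x_t)-\xi_t,x_t-y_{t+1}\rangle+O\big(\eta_t^2(j^2+\|\xi_t\|^2)\big).$$
Along the flow, monotonicity gives $\frac{d}{ds}\|x_t-y\|_\Theta^2\le2\langle G(x_t),x_t-y\rangle$. The flow has speed $O(j)$, so
$$\|x_t-y_{t+1}\|_\Theta^2\le\|x_t-y_t\|_\Theta^2+2\eta_t\langle G(x_t),x_t-y_{t+1}\rangle+O(\eta_t^2j^2).$$
Adding these inequalities yields
$$\|x_{t+1}-y_{t+1}\|_\Theta^2\le\|x_t-y_t\|_\Theta^2+2\eta_t\langle\xi_t,x_t-y_{t+1}\rangle+O\big(\eta_t^2(j^2+\|\xi_t\|^2)\big).\tag{15}$$

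The comparison path is determined by its starting point, so $x_t-y_{t+1}$ is bounded and $\mathcal F_t$-measurable. Also $\mathbb E\{\|\xi_t\|^2\mid\mathcal F_t\}\lesssim j^2$. Sum (15) from the first turn of $I$, where the distance is zero, and let $V_I=\sum_{t\in I\cup I'}\eta_t^2$. There are three contributions.

- The conditional means of the noise contribute $O(j^pt_j^{-\kappa})=O(j^{-p})$.
- The centered noise terms form a martingale with variance $O(j^2V_I)$. By Doob's inequality, its maximum exceeds $j^{-4}$ with probability $O(j^{10}V_I)$.
- The quadratic terms have total expectation $O(j^2V_I)$. By Markov's inequality, their sum exceeds $j^{-4}$ with probability $O(j^6V_I)$.

Each turn belongs to at most two of the sets $I\cup I'$. So the total failure probability over the blocks of epoch $j$ is
$$O\Big(j^{10}\sum_{t\ge t_j}\eta_t^2\Big)=O\big(j^{10}t_j^{1-2a}\big)=O(j^{10-2p})=O(j^{-2}).\qquad∎$$

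## 11. Proof of Theorem 1

For bounded $\gamma_t$, part 2 is vacuous once $C$ is large. We therefore assume that $\gamma_t$ is large. Let
$$\mathcal B_t=\bigcup_{j\ge\gamma_t-1}\mathcal B(j).$$
By Lemma 4, this set has measure $O(1/\gamma_t)$. Fix $d\notin\mathcal B_t$. With probability $1-O(1/\gamma_t)$, the conclusion of Lemma 5 holds in all epochs $j\ge\gamma_t-1$. We work on this event.

A turn $s\ge t$ belongs to a block $I'$ whose predecessor $I$ has a gain $j\ge\gamma_t-1$. By Lemma 4, the comparison path of $I$ has $\operatorname{res}_j\lesssim1/j$ at the end of $I$. By Lemma 1, it also has $\operatorname{res}_{j+1}\lesssim1/j$ there. The gain on $I'$ is $j$ or $j+1$, and the corresponding residual does not increase during $I'$. Applying Lemma 1 again gives
$$\operatorname{err}(y_s,\alpha_{\gamma_s}(y_s))\lesssim1/\gamma_s,\qquad\|\alpha_{\gamma_s}(y_s)\|\lesssim1 .$$
Both $\alpha_\gamma(x)$ and $\operatorname{err}(x,\alpha_\gamma(x))$ are $O(\gamma)$-Lipschitz in $x$. Since $\|x_s-y_s\|\lesssim\gamma_s^{-2}$, the same bounds hold at $x_s$. This proves part 2.

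The sets $\mathcal B_t$ decrease to a null set. For $d$ outside it, let $t\to\infty$ in part 2. With probability 1, the prices are eventually bounded and the error is $O(1/\gamma_t)$. The sequence $(x_t,\alpha_t)$ is then bounded. By continuity of the error, all of its limit points lie in $\mathcal N_{\rm opt}$. This proves part 1. ∎

## 12. Proof of Theorem 2

In this section, constants may depend on the game and on $d$. Write $F(x)=F_0-Qx$.

We first choose the subspace in Lemma 2 from a finite family. Describe each $\mathcal X_n$ by finitely many linear inequalities with unit normals. Call an inequality *tight* if its slack at $\bar x_n$ is at most $\sqrt Kr$. Let $U_n$ be the orthogonal complement of the tight normals, with any orthonormal basis. Then $\bar x+\mathcal C\subset\mathcal X$ as before.

When $\mathbb Ex=\bar x$, the slack of a tight inequality at $x_n$ is nonnegative and has mean at most $\sqrt Kr$. Its normal $e$ therefore satisfies $\mathbb E|\langle e,x_n-\bar x_n\rangle|\le2\sqrt Kr$. The tight normals span $U_n^\perp$, and there are finitely many possible sets of them. This gives the first bound in (3). The rest of the proof of Lemma 2 is unchanged.

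Each price is an $O(\gamma)$-Lipschitz function of one load. The averaged derivative in that proof therefore gives
$$H=H_U+PA^\top\Lambda A,\qquad H_U=PQ^\top|_U,$$
with $\Lambda$ diagonal and $\|\Lambda\|\lesssim\gamma$. The map $H_U$ is accretive because the game is monotone on $\bar x+\mathcal C$. Moreover,
$$\|(i\omega\Theta-H_U)v\|+\|Av\|\lesssim\gamma\big(\|(i\omega\Theta-H)v\|+\|Av\|\big).\tag{16}$$

Apply Lemma 3 to each of the finitely many maps $H_U$, with $\Omega=\gamma$, and let $\gamma\to\infty$. It follows that, for almost every $\theta$, the left side of (16) is positive for all real $\omega\ne0$ and all $v\ne0$. For such $\theta$, we claim that
$$\|(i\omega\Theta-H_U)v\|+\|Av\|\gtrsim\min\{|\omega|,1\}\,\|v\| .\tag{17}$$
This is immediate for large $|\omega|$. On compact frequency sets that exclude zero, it follows by compactness. To handle small $\omega$, note that $\exp(-s\Theta^{-1}H_U)$ is nonexpansive in $\|\cdot\|_\Theta$ for $s\ge0$. So a zero eigenvalue of $\Theta^{-1}H_U$ has no nontrivial Jordan block, and the resolvent has at most a simple pole at zero. This proves (17).

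By (16) and (17), inequality (4) holds for all $\gamma$, up to a constant factor, with $\tau=\gamma^{-4}$. The proof of Lemma 4 then applies with $T=\gamma^{20}\tau^{-4}=\gamma^{36}$ and no further exceptional set. Lemma 5 and the argument of Section 11 complete the proof. ∎

## 13. Proof of Theorem 3

Both converse results use a single resource. For $K>1$, add resources that no player can use and give them positive targets.

Let $\mathcal X=[0,2h]^N$, $x^*=h\mathbf 1$ and $l^*=2Nh+1$. Let $F(x)=-Qu$, where $u=x-x^*$ and $Q$ is accretive and invertible. This is a monotone game, with rewards $r_n(x)=\int_0^{x_n}F_n(s,x_{-n})\,ds$. Choosing $y=x^*-h\operatorname{sign}(Qu)$ in Definition 2 gives, for $\alpha\ge0$,
$$\operatorname{err}(x,\alpha)\ge\langle Qu,u\rangle+h\|Qu\|_1+\alpha(l^*-Ay)\ge h\|Qu\|_1+\alpha .\tag{18}$$
Hence $\mathcal N_{\rm opt}=\{(x^*,0)\}$.

For Theorem 3, take $h=1$. Since $N\ge3$, there are $\Theta$-orthonormal vectors $k_1,k_2$ whose coordinates sum to zero. Define $B$ by $Bk_1=k_2$ and $Bk_2=-k_1$, and let it be the identity on their $\Theta$-orthogonal complement. Then $Q=\Theta B$ is accretive and invertible.

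Let $k=k_1+ik_2$ and $\zeta_t=k^\top\Theta(x_t-x^*)$. At any turn when the projection is inactive,
$$\zeta_{t+1}=(1-i\eta_t)\zeta_t+\eta_tk^\top\xi_t .\tag{19}$$
The price does not appear, because $k^\top\mathbf 1=0$.

Suppose that $x_t\to x^*$. Since $x^*$ is interior, (19) holds for all $t$ from some turn $t_0$ on. Let $\pi_t=\prod_{s=t_0}^t(1-i\eta_s)$. Because $|\pi_t|\ge1$, we have $\zeta_{t+1}/\pi_t\to0$, which means that
$$\zeta_{t_0}+\sum_{s\ge t_0}\frac{\eta_s}{\pi_s}k^\top\xi_s=0 .$$
For each fixed $t_0$, the series converges almost surely to a nonconstant Gaussian variable that is independent of $\mathcal F_{t_0}$. So this equality has probability zero. A countable union over $t_0$ completes the proof. ∎

## 14. Proof of Theorem 4

We may assume that $N=2m+1$. If $N$ is even, give one player the action set $\{0\}$. We use the family of games from Section 13. Until $h$ is chosen, constants depend only on $N,\rho,a,\bar\alpha$.

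**The game.** Let $S$ be the partial sum matrix, $(Su)_j=u_1+\dots+u_j$. For a small $\delta>0$, define
$$Q=S^\top B_\delta S,\qquad B_\delta=\operatorname{diag}(\delta J,\underbrace{J,\dots,J}_{m-1},1),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Then $Q$ is accretive, $\|Q\|\lesssim1$ and $\|Qu\|\gtrsim\delta\|u\|$.

Put $z_t=S(x_t-x^*)$ and $M=S^{-\top}\Theta S^{-1}$. The matrix $M$ is symmetric and tridiagonal, with $M_{j,j+1}=-\theta_{j+1}$. Its eigenvalues lie between two positive constants. Let $e_1,\dots,e_N$ be the standard basis. Without projection, the dynamics are
$$z_{t+1}=z_t-\eta_tM^{-1}(B_\delta z_t+\alpha_te_N).\tag{20}$$
This is a chain with a slow rotation at one end and the price at the other. We start at $z_1=e_1$ and analyze (20) for an arbitrary sequence of prices in $[0,\bar\alpha]$.

Write $z=z^{\rm s}+z^{\rm f}$, where $z^{\rm s}$ is the $M$-orthogonal projection onto $\operatorname{span}(e_1,e_2)$. Let $Z_t=\max_{s\le t}\|z_s\|$.

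**The fast part is stable.** The kernel of $M^{-1}B_0$ is $\operatorname{span}(e_1,e_2)$, and its range is the $M$-orthogonal complement of that kernel. Suppose that $B_0v=\mu Mv$ with $\mu\ne0$ and $v\ne0$. Then
$$\operatorname{Re}(\mu)\,v^\dagger Mv=|v_N|^2 .$$
If $\operatorname{Re}\mu=0$, then $v_N=0$. In that case, $B_0-\mu M$ is tridiagonal and its subdiagonal entries have nonzero imaginary parts. Solving its rows from last to first gives $v=0$, a contradiction. So all nonzero eigenvalues have positive real part.

The Lyapunov equation now gives a norm on the range in which $I-\eta M^{-1}B_0$ has norm at most $1-c_1\eta+C_1\eta^2$ for $\eta\le1$. By continuity and compactness in $\theta$, the constants and the equivalence with the Euclidean norm are uniform over all rates. The remaining terms of (20) contribute $O(\eta_t(\bar\alpha+\delta\|z_t\|))$ per step. Since $\sum_t\eta_t^2<\infty$, we obtain
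$$\|z_t^{\rm f}\|\lesssim1+\delta Z_t .\tag{21}$$

**The slow part is hidden.** Let $B'$ and $M'$ be the leading $2m\times2m$ blocks of $B_\delta$ and $M$. The matrix $M'^{-1/2}B'M'^{-1/2}$ is skew-symmetric and invertible, and its smallest singular value is $O(\delta)$. Hence there are a real $\lambda$ and a vector $v\ne0$ with
$$B'v=i\lambda M'v,\qquad0<|\lambda|\lesssim\delta .\tag{22}$$
Since $v^\top B'v=0$, we have $v^\top M'v=0$. We can therefore scale $v$ so that its real and imaginary parts are $M'$-orthonormal.

Let $\mu_j=\max_{k\ge2j-1}|v_k|$ for $1\le j\le m$. For $j\ge2$, the rows of (22) numbered $2j-1$ and higher give $\mu_j\lesssim\delta\mu_{j-1}$, because $M'$ is tridiagonal. Thus $\mu_j\lesssim\delta^{j-1}$.

Extend $v$ by $v_N=0$. The first $2m$ coordinates of $B_\delta^\top v+i\lambda Mv$ vanish, and its last coordinate is $-i\lambda\theta_Nv_{2m}=O(\delta^m)$. Since $v^\top e_N=0$, equation (20) shows that $\zeta_t=v^\top Mz_t$ satisfies
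$$\zeta_{t+1}=(1+i\lambda\eta_t)\zeta_t+O\big(\eta_t\delta^m\|z_t\|\big),\tag{23}$$
whatever the prices are. The real and imaginary parts of $v$ are $M$-orthonormal and lie within $O(\delta)$ of $\operatorname{span}(e_1,e_2)$. Therefore
$$|\zeta_t|=\|z_t^{\rm s}\|_M+O(\delta\|z_t\|).\tag{24}$$
In particular, $|\zeta_1|$ lies between two positive constants when $\delta$ is small.

**Conclusion.** Let $t\le c_2\delta^{-m}$. All products of the factors $|1+i\lambda\eta_s|$ lie between 1 and a constant. So (23) gives
$$|\zeta_1|-O(c_2Z_t)\le|\zeta_t|\lesssim1+c_2Z_t .$$
Together with (21) and (24), this yields $Z_t\lesssim1+(\delta+c_2)Z_t$. For small enough $\delta$ and $c_2$, we get $Z_t\lesssim1$. Decreasing $c_2$ if necessary then gives $|\zeta_t|\ge|\zeta_1|/2$. Hence
$$1\lesssim\|x_t-x^*\|\lesssim1\qquad\text{for all }t\le c_2\delta^{-m}.\tag{25}$$

The constants in (25) do not depend on $h$, $\delta$, the rates or the price sequence. Choose $h$ larger than the upper bound in (25). The unprojected trajectory then stays in the interior of $\mathcal X$. By induction, it coincides with the actual trajectory for every realized price sequence. The action sets, the target and a valid bound $L$ are now fixed independently of $\delta$.

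By (18) and (25), $\operatorname{err}(x_t,\alpha_t)\ge c_3\delta$ for all $t\le c_2\delta^{-m}$, with a constant $c_3>0$. Taking $\delta=2\varepsilon/c_3$ proves the theorem. ∎

## References

Bistritz, I. and Bambos, N. Online learning for load balancing of unknown monotone resource allocation games. *ICML*, 2021.

Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Cai, Y. and Zheng, W. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.

Chandak, S., Bistritz, I., and Bambos, N. Learning to control unknown strongly monotone games. arXiv:2407.00575, 2024.

Chandak, S., Tamizholi, R., and Bambos, N. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065, 2026.

Dafermos, C. M. and Slemrod, M. Asymptotic behavior of nonlinear contraction semigroups. *Journal of Functional Analysis*, 13, 1973.

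Hautus, M. L. J. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31, 1969.

Holding, T. and Lestas, I. Stability and instability in saddle point dynamics, Part II: The subgradient method. arXiv:1707.07351, 2017.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

Kannan, A. and Shanbhag, U. V. Distributed computation of equilibria in monotone Nash games via iterative regularization techniques. *SIAM Journal on Optimization*, 22, 2012.

Kelly, F. P., Maulloo, A. K., and Tan, D. K. H. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49, 1998.

Li, J.-S. and Khaneja, N. Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54, 2009.

Mertikopoulos, P., Papadimitriou, C., and Piliouras, G. Cycles in adversarial regularized learning. *SODA*, 2018.

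Rockafellar, R. T. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149, 1970.

Wang, G. and Chizat, L. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.

Wegner, F. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44, 1981.

Zhang, B. H., Lin, T., Chen, Y., and Sandholm, T. Learning a game by paying the agents. arXiv:2503.01976, 2025.
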